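# Exact Multiplication Separates Spline Networks from ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks multiply approximately, while spline networks such as residual Kolmogorov–Arnold networks (Res-KANs) multiply exactly. Gribonval, Kutyniok, Nielsen and Voigtlaender showed that, at unrestricted depth, the activations $\operatorname{ReLU}^r$ generate the same approximation spaces for all $r\ge2$. This left undecided whether the ReLU itself generates them too. We prove that it does not, in every dimension and every $L^p$ norm: some functions are approximated at every polynomial rate by $\operatorname{ReLU}^2$ networks and at no polynomial rate by ReLU networks. We also obtain a separation for smooth targets. For every $s>0$, we construct a function of smoothness $s$ on a $\nu$-dimensional hypersurface or fractal which Res-KANs with $n$ weights approximate to accuracy $\mathcal O(e^{-cn})$. Every ReLU network with $n$ real weights, of any depth, has error at least $cn^{-2s/\nu}$ on it. The same gap separates GELU, SiLU and tanh networks from spline networks.

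## 1 Introduction

Several current architectures replace the ReLU by an activation with curvature. Examples include the squared ReLU, GELU, SiLU and the splines of Kolmogorov–Arnold networks (KANs) [11]. At bounded depth this changes what can be approximated efficiently, since ReLU networks then approximate even $x^2$ only at a finite polynomial rate [15, 22].

At unrestricted depth, the evidence has pointed the other way. ReLU networks multiply to accuracy $\varepsilon$ with $\mathcal O(\log(1/\varepsilon))$ weights [10, 22], and continuous piecewise polynomial activations do not improve their optimal rates on Hölder balls [23]. Kratsios, Kim and Furuya [8] likewise find that Res-KANs match the known rates of multilayer perceptrons (MLPs) on Besov classes.

These comparisons concern the worst member of a class. The approximation spaces $W^\alpha_q$ of Gribonval, Kutyniok, Nielsen and Voigtlaender [6] compare activations one target at a time. Write $\varrho_r(t)=\max\{0,t\}^r$. On bounded domains and at unrestricted depth, they prove that
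$$
W^\alpha_q(\varrho_1)\subseteq W^\alpha_q(\varrho_2)=W^\alpha_q(\varrho_3)=\cdots. \tag{1}
$$
Whether the first inclusion is strict is not decided there or, to our knowledge, in later work.

**Why Should Exactness Matter?** The central observation of [8] is that a Res-KAN multiplies exactly, and so reproduces a finite multilevel spline expansion without error. There this serves to carry spline estimates into Besov norms and onto fractal domains. We use it for subtraction. A network that computes a spline exactly can remove it from its input and magnify the remainder by any factor. A network that computes it approximately magnifies its own error.

**Contribution:** We prove that the inclusion in (1) is strict, and that no loss in the exponent $\alpha$ reverses it (Theorem 1). In one dimension, a single squaring neuron already saves exponentially many weights (Lemma 4).

We then show that, on suitable hypersurfaces and Ahlfors-regular fractals, an exponential gap persists for targets of any finite smoothness (Theorem 2). The same method separates the usual smooth activations from splines (Theorem 3). All our lower bounds are unconditional and allow arbitrary depth, skip connections and real weights.

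### 1.1 Related Works

Exact multiplication with $\varrho_2$ is also used in [6, 9]. Zhang, Lu and Zhao [24] show that most practical activations emulate ReLU networks with constant overhead. Our results exclude a converse, even with polynomial overhead.

The lower bounds we know at unrestricted depth do not distinguish the spaces in (1). Counting linear pieces gives size bounds of order $\log(1/\varepsilon)$ for smooth nonlinear targets [10]; see [3, 20] for comparisons with rational functions. Such bounds are invisible at polynomial rates. VC-dimension bounds [5, 14, 22] and the hardness of generic point configurations [18] apply to spline networks as well. For benign targets, Vardi, Reichman, Pitassi and Shamir [21] show that size lower bounds meet barriers from circuit complexity.

We borrow two further ideas. The dimension count with independent square roots in Lemma 4 follows a method of algebraic complexity theory [7, 16]. Hiding a label in a very small coordinate is a device from the study of adversarial examples [4, 13]. Here the labels are hidden behind a curved surface, at infinitely many scales, so that the activation determines whether they can be read.

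**Organization.** Section 2 defines the networks, spaces and domains. Section 3 states the results and discusses their scope. The proofs are in Appendices A–C.

## 2 Background

Constants $c,C>0$ may change from line to line. They depend only on the fixed data of the statement in which they occur.

### 2.1 Spline Networks and Res-KANs

**Definition 1 (Networks).** Let $\mathcal A$ be a set of continuous functions $\mathbb R\to\mathbb R$. An *$\mathcal A$-network* on $\mathbb R^d$ starts from the values $1,x_1,\dots,x_d$ and computes finitely many neurons in order. Each neuron applies a member of $\mathcal A\cup\{\mathrm{id}\}$ to a linear combination of one or more earlier values. The last neuron uses $\mathrm{id}$ and gives the output. The *size* is the total number of coefficients, or *weights*, in these combinations. We write $\Sigma_n(\mathcal A)$ for the functions computed with size at most $n$.

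A *spline network* is a $\{\varrho_1,\varrho_2\}$-network. It multiplies exactly through
$$
uv=\tfrac14\big(\varrho_2(u+v)+\varrho_2(-u-v)-\varrho_2(u-v)-\varrho_2(v-u)\big). \tag{2}
$$
The neurons of a Res-KAN [8] combine $\varrho_1$, $\varrho_2$ and continuous cardinal B-splines of degree at most $I$. These B-splines are linear combinations of powers of shifted ReLUs. By (2), a Res-KAN with $n$ non-zero parameters is therefore a spline network of size $\mathcal O_I(n)$. Conversely, the spline networks we construct are layered, and so are Res-KANs of comparable size.

We say that $\mathcal A$ *emulates* a function if that function is a locally uniform limit of $\mathcal A$-networks of bounded size. Suppose that $\mathcal A$ emulates each member of a finite set $\mathcal A'$. Replacing the neurons one at a time shows that
$$
\text{every element of }\Sigma_n(\mathcal A')\text{ is a locally uniform limit of elements of }\Sigma_{Cn}(\mathcal A). \tag{3}
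$$
For example, $(\varrho_2(t+h)-\varrho_2(t))/(2h)\to\varrho_1(t)$ uniformly as $h\downarrow0$. Thus $\varrho_2$ emulates $\varrho_1$, without additional layers.

We will use the hat function and the triangle wave,
$$
\mathcal N_1(t)=\varrho_1(t)-2\varrho_1(t-1)+\varrho_1(t-2),\qquad \Lambda(t)=2\operatorname{dist}(t,\mathbb Z).
$$
For each integer $B\ge2$,
$$
\Lambda(Bt)=\Lambda\big(B\Lambda(t)/2\big). \tag{4}
$$
Hence a fixed ReLU network maps $\Lambda(t)$ to $\Lambda(Bt)$, as in [19].

### 2.2 Approximation Spaces

Let $\Omega=[-1,1]^d$ and $0<p\le\infty$. When $p=\infty$, we read $L^p(\Omega)$ as $C(\Omega)$. Put
$$
E_n(f;\varrho)_p=\inf_{g\in\Sigma_n(\varrho)}\|f-g\|_{L^p(\Omega)}.
$$
For $\alpha>0$ and $0<q\le\infty$, the space $W^\alpha_q(\varrho)$ consists of those $f\in L^p(\Omega)$ for which $(n^{\alpha-1/q}E_n(f;\varrho)_p)_n\in\ell^q$.

The networks in [6] are layered, and their size counts connections or neurons. These measures are polynomially related to ours. Conclusion (5) below therefore holds for each of them.

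### 2.3 Hypersurfaces and Fractal Domains

Let $d\ge2$ and $D=d-1$. Fix an integer $B\ge2$ and a set $\mathcal D\subseteq\{0,\dots,B-1\}$ with at least two elements. Let $\lambda_1$ be the law of $\sum_{l\ge1}a_lB^{-l}$, where the digits $a_l$ are independent and uniform on $\mathcal D$. Set
$$
\lambda=\lambda_1^{\otimes D},\qquad \kappa=\frac{\log|\mathcal D|}{\log B},\qquad \nu=D\kappa .
$$
Every interval $J$ satisfies $\lambda_1(J)\le C|J|^\kappa$.

Our domains are the graphs $\mathcal X=\Gamma(\operatorname{supp}\lambda)\subset\mathbb R^d$, where $\Gamma(x)=(x,\psi(x))$ with $\psi$ Lipschitz. Such a set is Ahlfors $\nu$-regular, and $\Gamma_\#\lambda$ is comparable to its Hausdorff measure. If $\mathcal D$ contains every digit, then $\mathcal X$ is a hypersurface. The other choices give fractals whose dimensions are dense in $(0,d-1)$. A function of $x\in[0,1]^D$ is regarded as a function on $\mathcal X$ by ignoring the last coordinate.

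For $s>0$ and any integer $\ell>s$, the Besov space $B^s_{\infty,\infty}([0,1]^D)$ has norm
$$
\|f\|_\infty+\sup_{h\neq0}|h|^{-s}\|\Delta_h^\ell f\|_\infty,
$$
with differences taken inside the cube. For non-integer $s$ it is the Hölder space $C^s$.

## 3 Main Results

Our first result decides the remaining inclusion in (1).

**Theorem 1 (Separation of the Approximation Spaces).** *Let $0<p\le\infty$.*

*(a) Let $d\ge2$, and let $(e_n)$ and $(\omega_n)$ be any positive sequences decreasing to zero. There is $f\in L^p(\Omega)$ such that, for all large $n$,*
$$
E_n(f;\varrho_2)_p\le e_n,\qquad E_n(f;\varrho_1)_p\ge\omega_n .
$$
*Two hidden layers suffice for the upper bound.*

*(b) Let $d=1$. There is $f\in L^p(\Omega)$ such that, for all $n\ge1$,*
$$
E_n(f;\varrho_2)_p\le Ce^{-c\sqrt n},\qquad E_n(f;\varrho_1)_p\ge c\,e^{-C\sqrt{\log(n+1)}} .
$$

*Consequently, for every $d\ge1$, all $\alpha,\alpha'>0$ and all $0<q,q'\le\infty$,*
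$$
W^\alpha_q(\varrho_2)\not\subseteq W^{\alpha'}_{q'}(\varrho_1). \tag{5}
$$

*Proof.* See Appendix A. ∎

The targets in Theorem 1 are rough. Our second result concerns smooth targets, and shows that ReLU networks fail on a fixed fraction of the domain.

**Theorem 2 (Smooth Targets on Hypersurfaces and Fractals).** *Let $d,\lambda,\nu$ be as in Section 2.3. Let $s>0$, $0<\varepsilon\le1$, and let $R\ge2$ be an integer. There are $f\in B^s_{\infty,\infty}([0,1]^D)$ and $\varphi$ with $\|\varphi\|_{C^R}\le\varepsilon$ such that $\Gamma(x)=(x,|x|^2+\varphi(x))$ has the following properties.*

*(i) There are Res-KANs $\hat f_n$ of bounded width and size at most $n$, with all weights in one finite set, such that*
$$
\|f-\hat f_n\circ\Gamma\|_{B^\alpha_{\infty,\infty}}\le C_\alpha\, e^{-c(s-\alpha)n}\qquad(0<\alpha<s).
$$

*(ii) For every $n\ge1$ and every $g\in\Sigma_n(\varrho_1)$,*
$$
\lambda\big\{x:\ |f(x)-g(\Gamma(x))|\ge c\,n^{-2s/\nu}\big\}\ge\tfrac1{32}.
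$$

*Proof.* See Appendix B. ∎

Part (ii) bounds the error from below in every $L^p(\mathcal X)$. On hypersurfaces it is sharp, because ReLU networks approximate every function in $B^s_{\infty,\infty}([0,1]^D)$ uniformly at rate $n^{-2s/D}$ [17]. Thus $f$ is as hard for ReLU networks as its smoothness permits.

Splines can be separated from smooth activations in the same way.

**Theorem 3 (Smooth Activations vs. Splines).** *Let $\varrho$ be continuous and emulate $\varrho_1$. Suppose that, for some $a,b$, the function $t\mapsto\varrho(at+b)$ is analytic and not algebraic on a neighbourhood of $[0,1]$. For the data of Theorem 2, there are $f\in B^s_{\infty,\infty}([0,1]^D)$ and $\varphi$ with $\|\varphi\|_{C^R}\le\varepsilon$ such that $\Gamma(x)=(x,\varrho(ax_1+b)+\varphi(x))$ satisfies*
$$
\inf_{g\in\Sigma_n(\varrho)}\|f-g\circ\Gamma\|_\infty\le Ce^{-cn},
$$
*while the bound in Theorem 2(ii) holds for every spline network of size at most $n$.*

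*Proof.* See Appendix B.3. ∎

The hypotheses hold for GELU, SiLU, ELU, softplus, the sigmoid and tanh; see [24] for their emulation of $\varrho_1$.

### 3.1 Implications: KANs vs. MLPs

Equal worst-case rates do not make two architectures interchangeable. A Res-KAN can be exponentially smaller than every ReLU MLP of the same accuracy. A GELU network can in turn be exponentially smaller than every Res-KAN of fixed spline degree. In both cases the advantage comes from the activation.

These are statements about expressivity, and we make no claim about training. In Theorem 2, the domain and the target are constructed together. The networks there have bounded weights but very large intermediate values.

One may ask for the gap of Theorem 2 on the full cube. Our last result shows that this would require a new circuit lower bound. The problem $\mathrm{PosSLP}$ asks whether the integer produced from $1$ by a given sequence of additions, subtractions and multiplications is positive. It belongs to $\mathsf{PSPACE}$ [1].

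**Proposition 1 (A Barrier on the Cube).** *Suppose that $\mathrm{PosSLP}$ has polynomial-size Boolean circuits. Let $f$ be Hölder continuous on $[0,1]^d$, and let $g_n$ be spline networks of size $n$ with weights in a fixed finite subset of $\mathbb Q$. Then there are ReLU networks $h_n$ of size polynomial in $n$ with*
$$
\|f-h_n\|_\infty\le\|f-g_n\|_\infty+C2^{-n}.
$$

*Proof.* See Appendix C. ∎

A version of Theorem 2 on the cube, with rational weights in part (i), would therefore prove $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

## 4 Conclusion

At unrestricted depth, the powers of the ReLU generate exactly two scales of approximation spaces, one for $r=1$ and one for $r\ge2$. Exact spline emulation also gives exponential separations for smooth targets on curved and fractal domains. We leave open whether the one-dimensional separation can be achieved by spline networks with bounded weights, and whether the logarithm in Lemma 4 can be removed.

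## Appendix A. Proof of the Separation of Approximation Spaces

We first describe the pieces of a network. An *architecture* specifies the connections and activations, but not the values of the weights. Smaller networks are padded with zero weights.

**Lemma 1 (Polynomial Pieces).** *There are at most $(Cm)^{2m}$ spline architectures of size $m$ on $\mathbb R^d$. Each has a family $\mathcal P$ of fewer than $2^m$ integer polynomials $P(z,w)$, in the input $z$ and the weights $w\in\mathbb R^m$, with these properties.*

1. *The signs of the numbers $P(z,w)$, $P\in\mathcal P$, determine a member of $\mathcal P$ whose value at $(z,w)$ is the output.*
2. *Each $P$ has degree at most $2^m$ in $z$ and at most $2^m$ in $w$.*
3. *For a ReLU architecture, each $P$ is affine in $z$ and has degree at most one in each weight.*

*Proof.* There are at most $m$ neurons. Each has three possible activations, and each weight has at most $m(m+d+1)$ possible positions. This gives the count.

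For the $i$th neuron, guess which earlier neurons have positive input, and replace each earlier $\varrho_r(t)$ by $t^r$ or $0$ accordingly. The input of the $i$th neuron becomes a polynomial of degree at most $2^{i-1}$ in $z$ and $2^i-1$ in $w$. Let $\mathcal P$ collect these polynomials over all $i$ and all guesses. Then $|\mathcal P|\le\sum_{i\le m}2^{i-1}<2^m$. By induction on $i$, their signs identify the correct guesses.

In the ReLU case, each polynomial is a sum over directed paths. A path contributes the product of its weights, which are distinct, times $1$ or a coordinate of $z$. ∎

In particular, a ReLU network is affine on every segment that avoids the zero sets of its non-constant pieces $P(\cdot,w)$.

**Lemma 2 (Monotone Functions Miss the Hat).** *A monotone function $h$ on $[0,2]$ satisfies $|h-\mathcal N_1|\ge1/4$ on some interval of length $1/4$.*

*Proof.* By symmetry, assume that $h$ is non-decreasing. If $h(5/4)\ge1/2$, take $[7/4,2]$. Otherwise take $[1,5/4]$. ∎

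Call a non-zero continuous function $g:\Omega\to[0,1]$ with support $S$ *$m$-hard* if
$$
\big|\{x\in S:\ |g(x)-h(x)|\ge1/4\}\big|\ge c_d|S|\qquad\text{for all }h\in\Sigma_m(\varrho_1).
$$
Here $c_d>0$ is a small constant depending only on $d$. Since $\Sigma_m(\varrho_1)$ is closed under scalar multiples, an $m$-hard function satisfies
$$
\|ag-h\|_{L^p(S)}\ge c_*\|ag\|_{L^p}\qquad(a>0,\ h\in\Sigma_m(\varrho_1)), \tag{6}
$$
where $c_*=c_d^{1/p}/4$.

**Lemma 3 (Thin Shells).** *Let $d\ge2$, $m\ge1$ and $r\in[1/4,1/2]$. For all sufficiently small $\delta>0$, the function $g(x)=\mathcal N_1((|x|^2-r)/\delta)$ is $m$-hard.*

*Proof.* Assume $\delta\le1/8$. The support of $g$ is the union, over unit vectors $v$, of the segments
$$
I_v=\{\sqrt{r+\delta t}\,v:\ 0\le t\le2\}.
$$
A hyperplane $\{a\cdot x=b\}$ with $|a|=1$ meets $I_v$ only if $a\cdot v$ lies in a fixed interval of length $8\delta$. These directions form a fraction at most $C\sqrt\delta$ of the sphere.

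Suppose that $C2^m\sqrt\delta\le1/2$, and let $h\in\Sigma_m(\varrho_1)$. By Lemma 1, $h$ is affine on $I_v$ for at least half of all directions. On those segments it is monotone in $t$, so Lemma 2 applies. Lebesgue measure on the shell is comparable to $\delta\,dt\,dv$, with constants depending only on $d$. The claim follows. ∎

On the line there is no curvature to use, and the obstruction is arithmetic. Fix the transcendental number $\theta=1/\pi$. For $K=2^k\ge2$ and $0<\delta<1/4$, define
$$
g_{K,\delta}(x)=\mathcal N_1\Big(\frac{\Lambda(K\min\{\varrho_2(x),1\})-\theta}{\delta}\Big).
$$
This function vanishes outside $(0,1)$. By (4), it is a spline network of bounded width and size $\mathcal O(k)$, with exactly one $\varrho_2$ neuron.

**Lemma 4 (One Squaring Saves Exponentially Many Weights).** *If $m<K/\log_2(K+1)$, then $g_{K,\delta}$ is $m$-hard for all sufficiently small $\delta$.*

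*Proof.* **Step 1 – The spikes.** The support consists of $2K$ disjoint intervals $I_1,\dots,I_{2K}$. On each of them, the variable $t=(\Lambda(Kx^2)-\theta)/\delta$ runs monotonically over $[0,2]$, with $|dt/dx|=4Kx/\delta$. Each $I_j$ has an endpoint $\xi_j$ independent of $\delta$. The numbers $K\xi_j^2$ are
$$
i+\theta/2\quad\text{and}\quad i+1-\theta/2,\qquad i=0,\dots,K-1 .
$$
The two intervals belonging to $i$ lie in $\{Kx^2\ge i+\theta/2\}$. Therefore
$$
\sum_j|I_j|\le\frac{\delta}{\sqrt K}\sum_{i=0}^{K-1}(i+\theta/2)^{-1/2}\le5\delta. \tag{7}
$$

The numbers $\xi_j^2$ are pairwise non-proportional linear polynomials in $\theta$. By unique factorization in $\mathbb Q[\theta]$, no non-empty product of distinct ones is a square in $\mathbb Q(\theta)$. The standard theorem on multiquadratic extensions then shows that the products $\prod_{j\in S}\xi_j$, $S\subseteq\{1,\dots,2K\}$, are linearly independent over $\mathbb Q(\theta)$. In particular, *no non-zero multilinear polynomial with rational coefficients vanishes at $(\xi_j)_j$.*

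**Step 2 – The breakpoints satisfy a multilinear relation.** Suppose that $h\in\Sigma_m(\varrho_1)$, with weights $w$, fails to be affine on $I_j$ for every $j$ in a set $J$ of $K$ indices. By Lemma 1, for each $j\in J$ there is a piece $U_j(w)x-V_j(w)$ with
$$
U_j(w)\ne0,\qquad y_j:=V_j(w)/U_j(w)\in I_j .
$$
The $2^K$ integer polynomials
$$
\prod_{j\in S}V_j\prod_{j\in J\setminus S}U_j,\qquad S\subseteq J,
$$
have degree at most $K$ in each of the $m$ weights. They lie in a rational vector space of dimension $(K+1)^m<2^K$. Hence they satisfy a non-trivial linear relation with coefficients $c_S\in\mathbb Q$. Dividing by $\prod_{j\in J}U_j(w)$ gives
$$
H(y)=0,\qquad\text{where }H(Y)=\sum_{S\subseteq J}c_S\prod_{j\in S}Y_j .
$$

**Step 3 – Finiteness.** We may choose $H$ to depend only on the architecture, the set $J$ and the selected pieces. Thus $H$ belongs to a finite list that does not depend on $w$ or $\delta$. By Step 1, no polynomial on this list vanishes at $(\xi_j)_j$. By (7) and continuity, none vanishes on $\prod_jI_j$ once $\delta$ is small. For such $\delta$, the situation of Step 2 cannot occur.

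Every $h\in\Sigma_m(\varrho_1)$ is therefore affine on at least $K$ of the intervals. By Lemma 2, each of these contains an interval of length at least $\delta/(16K)$ on which $|g_{K,\delta}-h|\ge1/4$. By (7), these intervals cover at least $1/80$ of the support. ∎

*Proof of Theorem 1.* In both cases we take $f=\sum_{j\ge1}a_jg_j$, where the $g_j$ have disjoint supports and $\|g_j\|_{L^p}=1$. The tail after $j$ terms has norm $\|(a_i)_{i>j}\|_{\ell^p}$. For $p=\infty$ the series will converge uniformly, so $f$ is continuous.

**Step 1 – The case $d\ge2$.** Let $g_j$ be the normalized shell of Lemma 3, with $r=1/4+2^{-j-1}$ and a width $\delta_j<2^{-j-2}$ chosen last. By (3), the sum of the first $j$ terms is a uniform limit of $\varrho_2$-networks with two hidden layers and size at most $C_0j$. The integer $C_0$ does not depend on the widths.

Choose $a_j>0$ so that $\|(a_i)_{i>j}\|_{\ell^p}\le e_{C_0(j+1)}$ for all $j\ge0$. This gives the upper bound.

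Next choose integers $m_0<m_1<\cdots$ with $\omega_{m_j}\le c_*a_{j+1}$. Finally, choose $\delta_j$ so that the $j$th shell is $m_j$-hard. For $m_{j-1}<n\le m_j$, applying (6) on this shell gives
$$
E_n(f;\varrho_1)_p\ge c_*a_j\ge\omega_{m_{j-1}}\ge\omega_n .
$$

**Step 2 – The case $d=1$.** Let $K_j=2^{2^j}$ and $a_j=\exp(-2^{j/2})$. Choose $\delta_j$ so that Lemma 4 holds for all $m<K_j/\log_2(K_j+1)$. Let $g_j$ be $g_{K_j,\delta_j}$, moved affinely from $[0,1]$ to $[2^{-j},2^{1-j}]$ and normalized.

The first $j$ terms form a spline network of size $\mathcal O(2^j)$, and the tail has norm at most $Ca_{j+1}$. Together with (3), this gives the upper bound.

An affine change of the input costs two weights. Given $n$, take the least $j$ with $n+2<K_j/\log_2(K_j+1)$. Then $2^j\le C\log(n+1)$, and (6) gives $E_n(f;\varrho_1)_p\ge c_*a_j$. This is the lower bound.

**Step 3 – The spaces.** In (a), take $e_n=2^{-n}$ and $\omega_n=1/\log(n+1)$. In every dimension, the resulting $f$ lies in all the spaces $W^\alpha_q(\varrho_2)$ and in none of the spaces $W^{\alpha'}_{q'}(\varrho_1)$. ∎

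## Appendix B. Proof of the Separation for Smooth Targets

### B.1 Encoding a Spline Expansion in the Domain

Fix an integer $\ell>\max\{s,R\}$, and put
$$
\beta(t)=\big(\Lambda(t)(2-\Lambda(t))\big)^{\ell+1},\qquad b_k(x)=\prod_{i=1}^D\beta(B^kx_i).
$$
The spline $\beta$ is $1$-periodic and equals $(4t(1-t))^{\ell+1}$ on $[0,1]$. Since $\Lambda\le\Lambda(2-\Lambda)\le2\Lambda$ and $\Lambda(Bt)\le B\Lambda(t)$, we have
$$
0\le b_{k+1}\le A\,b_k,\qquad A:=(2B)^{(\ell+1)D}. \tag{8}
$$

The measure $\lambda_1$ has no atoms. Hence there is $c_0\in(0,1)$ for which
$$
T=\{t\in[0,1]^D:\ b_0(t)\ge c_0\}\quad\text{satisfies}\quad\lambda(T)\ge1/2 .
$$
Grouping digits replaces $B$ by a power of $B$, without changing $\lambda$, $\nu$ or $c_0$. We may therefore assume that $B$ is as large as we need, and in particular that
$$
\sum_{l\ge1}B^{-sl}\le c_0/2. \tag{9}
$$
Let $N_k=B^{\nu k}$. This is the number of $B$-adic cubes of side $B^{-k}$ with positive $\lambda$-measure.

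For each $k\ge1$, we will choose a function $\sigma_k$ with values in $\{-1,1\}$ that is constant on each half-open $B$-adic cube of side $B^{-k}$. We will also choose numbers $M_k\ge3A$. Define
$$
f_k=\sigma_kb_k,\qquad\eta_k=\frac1{M_1\cdots M_k},\qquad f=\sum_{k\ge1}B^{-sk}f_k,\qquad\varphi=\sum_{k\ge1}\eta_kf_k .
$$
Thus the target and the surface are built from the same splines, with very different amplitudes.

Write $F_k$ and $\varphi_k$ for the partial sums of $f$ and $\varphi$, with $F_0=\varphi_0=0$. Let $\Gamma_k$ be $\Gamma$ with $\varphi$ replaced by $\varphi_k$. Note that $\|\varphi-\varphi_{k-1}\|_\infty\le2\eta_k$.

All derivatives of $b_k$ up to order $\ell$ vanish on the faces of the cubes. Hence $f_k\in C^\ell$, and $\|f_k\|_{C^j}\le CB^{jk}$ for $j\le\ell$. It follows that $\|\varphi\|_{C^R}\le\varepsilon$ for every choice of signs, provided all $M_k$ exceed a fixed constant. We assume this from now on. Moreover, for $0<\alpha\le s$ and $k\ge0$,
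$$
\|\Delta_h^\ell(f-F_k)\|_\infty\le C\sum_{l>k}B^{-sl}\min\{1,(B^l|h|)^\ell\}\le C_\alpha B^{-(s-\alpha)k}|h|^\alpha .
$$
Therefore $f\in B^s_{\infty,\infty}$, and
$$
\|f-F_k\|_{B^\alpha_{\infty,\infty}}\le C_\alpha B^{-(s-\alpha)k}. \tag{10}
$$

**Lemma 5 (Exact Decoding).** *For every $k$, a spline network of bounded width and size $\mathcal O(k)$ maps $(x,\varphi(x))$ to $F_k(x)$ for all $x\in[0,1]^D$. If $M_k=M^{N_k}$ for a fixed $M$, the weights of all these networks lie in one finite set.*

*Proof.* **Step 1 – Reading one level.** Put $u_k=\sum_{l\ge k}(\eta_l/\eta_k)f_l$, so that $u_1=M_1\varphi$. By (8) and $M_l\ge3A$,
$$
|u_k-\sigma_kb_k|\le b_k\sum_{i\ge1}3^{-i}=b_k/2 .
$$
Thus $2\sigma_ku_k\ge b_k$, and clipping $2u_k$ to $[-b_k,b_k]$ returns $f_k$ exactly:
$$
f_k=\varrho_1(2u_k+b_k)-\varrho_1(2u_k-b_k)-b_k,\qquad u_{k+1}=M_{k+1}(u_k-f_k). \tag{11}
$$

**Step 2 – Iteration.** The network carries the values $\Lambda(B^kx_1),\dots,\Lambda(B^kx_D)$, $u_k$, $B^{-sk}$ and $F_{k-1}$. It computes $b_k$ by (2), then $f_k$ and $u_{k+1}$ by (11). It adds $B^{-sk}f_k$ to $F_{k-1}$, multiplies $B^{-sk}$ by $B^{-s}$, and advances the triangle waves by (4). Each round, as well as the initialization, has bounded size and width.

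The only weight that depends on $k$ is $M_{k+1}$. If $M_k=M^{N_k}$, the network also carries $M_k$. It computes $M_{k+1}=M_k^{N_1}$ and the product in (11) by (2). All rounds then have identical weights. ∎

### B.2 The Lower Bound

We use Warren's theorem in the form of [5, Corollary 2.1]: if $Q\ge m$, then $Q$ real polynomials of degree at most $\Delta$ in $m$ variables realize at most $(8e\Delta Q/m)^m$ sign vectors in $\{-1,0,1\}^Q$.

**Lemma 6 (Hard Signs).** *There is $c_1\in(0,1)$, depending only on $d$, with the following property. Put $m_k=\lfloor c_1\sqrt{N_k}\rfloor$, and suppose that $N_k\ge12$ and $m_k\ge1$. Given $\Gamma_{k-1}$ and $F_{k-1}$, one can choose $\sigma_k$ so that every spline network $g$ of size at most $m_k$ satisfies*
$$
\lambda\big\{b_k\ge c_0,\ \ \sigma_k\cdot(g\circ\Gamma_{k-1}-F_{k-1})\le0\big\}\ge\tfrac1{16}. \tag{12}
$$

*Proof.* Write $N=N_k$ and $m=m_k$. Let $v_1,\dots,v_N$ be the lower corners of the level-$k$ cubes of positive measure, and put $x_j(t)=v_j+B^{-k}t$. Then $\lambda$ is the law of $x_j(t)$, where $j$ is uniform and $t\sim\lambda$ is independent of $j$. For $t\in T$, the point $x_j(t)$ is interior to the $j$th cube, and $b_k(x_j(t))\ge c_0$.

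**Step 1 – Counting.** Fix $t\in T$, and consider the sign vectors of
$$
\big((g\circ\Gamma_{k-1}-F_{k-1})(x_j(t))\big)_{j\le N}
$$
as $g$ varies. For one architecture, Lemma 1 shows that they are determined by the signs of at most $N2^{m+1}$ polynomials in the weights, each of degree at most $2^m$. By Warren's theorem, their total number over all architectures is at most
$$
(Cm)^{2m}\big(8e\,2^{2m+1}N/m\big)^m\le e^{Cm(m+\log N)}\le e^{N/16},
$$
provided $c_1$ is small enough.

**Step 2 – Random signs.** Give the $N$ cubes independent uniform signs, and give all other cubes the sign $+1$. Call $t\in T$ *bad* if some $g$ satisfies $\sigma_k\cdot(g\circ\Gamma_{k-1}-F_{k-1})>0$ at more than $3N/4$ of the points $x_j(t)$. The bad set is relatively open, and hence measurable.

By Step 1 and Hoeffding's inequality, each $t$ is bad with probability at most $e^{N/16}e^{-N/8}\le1/2$. By Fubini's theorem, for some choice of signs the points of $T$ that are not bad have measure at least $1/4$. At each such $t$, every $g$ has the wrong sign, or the value zero, for at least a quarter of the indices $j$. This proves (12). ∎

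We take $B$ large enough that the hypotheses of Lemma 6 hold for all $k\ge1$.

Lemma 6 concerns the surface $\Gamma_{k-1}$, which carries no information about $\sigma_k$. We now transfer it to the true surface. Put $\delta_k=c_0B^{-sk}/8$, and consider the following condition on a polynomial $P$ on $\mathbb R^d$:
$$
\lambda\big\{|P\circ\Gamma-P\circ\Gamma_{k-1}|>\delta_k|P\circ\Gamma|\big\}\le2^{-m_k}/32. \tag{13}
$$

**Lemma 7 (Transfer to the True Surface).** *Let all signs be chosen by Lemma 6. If, for every $k$, condition (13) holds for all affine $P$, then the bound in Theorem 2(ii) holds for ReLU networks. If, for every $k$, it holds for all $P$ of degree at most $2^{m_k}$, then that bound holds for spline networks.*

*Proof.* Let $g$ be a network of the relevant kind, of size at most $m_k$. Apply (13) to its pieces, of which there are fewer than $2^{m_k}$. Since $\delta_k<1$, outside a set of measure at most $1/32$ each piece has the same sign at $\Gamma(x)$ and at $\Gamma_{k-1}(x)$. By Lemma 1, one piece then gives the output at both points. Hence
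$$
|g(\Gamma(x))-g(\Gamma_{k-1}(x))|\le\delta_k|g(\Gamma(x))|. \tag{14}
$$

The points that satisfy (14) and lie in the set in (12) have measure at least $1/32$. Fix such a point $x$. By (9), we have $\|f\|_\infty\le1$ and
$$
\sigma_k(x)\big(f(x)-F_{k-1}(x)\big)\ge c_0B^{-sk}/2=4\delta_k .
$$
If $|g(\Gamma(x))|\ge2$, the error at $x$ is at least $1$. Otherwise, (12) and (14) give
$$
\sigma_k(x)\big(f(x)-g(\Gamma(x))\big)\ge4\delta_k-2\delta_k .
$$
In both cases the error is at least $2\delta_k=c_0N_k^{-s/\nu}/4$.

Given $n$, take the least $k$ with $m_k\ge n$. Then $N_k\le Cn^2$, and the claim follows. ∎

*Proof of Theorem 2.* Set $M_k=M^{N_k}$, with $M$ large and fixed below independently of the signs. Choose $\sigma_1,\sigma_2,\dots$ successively by Lemma 6.

**Step 1 – The upper bound.** From the input $(x,y)=\Gamma(x)$, a spline network computes $\varphi(x)=y-|x|^2$ exactly. Lemma 5 and (10) now give (i).

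**Step 2 – Curvature.** It remains to verify (13) for affine $P$. Let $a$ be the coefficient of the last variable in $P$. If $a=0$, the set in (13) is empty. Otherwise, since $|P\circ\Gamma-P\circ\Gamma_{k-1}|\le2\eta_k|a|$, that set is contained in
$$
\{|\Psi|\le\tau\},\qquad\Psi=(P\circ\Gamma)/a,\qquad\tau=2\eta_k/\delta_k .
$$
We have $\partial_1^2\Psi=2+\partial_1^2\varphi\ge1$. On each line parallel to the first axis, the set $\{|\Psi|\le\tau\}$ is therefore a union of at most two intervals. If one of them has length $L$, the second difference at its endpoints and midpoint gives $L^2/4\le4\tau$. By Fubini's theorem and $\lambda_1(J)\le C|J|^\kappa$,
$$
\lambda\{|\Psi|\le\tau\}\le C\tau^{\kappa/2}\le C\big(B^{sk}M^{-N_k}\big)^{\kappa/2}.
$$
Both $k$ and $m_k$ are at most $N_k$. For large $M$, the right-hand side is thus at most $2^{-m_k}/32$ for every $k$. Lemma 7 gives (ii). ∎

### B.3 From Splines to Smooth Activations

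*Proof of Theorem 3.* We keep the construction of Section B.1, with $\varrho(ax_1+b)$ in place of $|x|^2$. This time $M_k$ is chosen together with $\sigma_k$, after all earlier levels have been fixed.

**Step 1 – Polynomials do not vanish on the surface.** Let $P\neq0$ be a polynomial on $\mathbb R^d$. On each cube of level $k-1$, the function $\varphi_{k-1}$ is a polynomial. Hence $P(x,Y+\varphi_{k-1}(x))$ is a non-zero polynomial in $(x,Y)$. It cannot vanish identically on $Y=\varrho(ax_1+b)$: otherwise, fixing $x_2,\dots,x_D$ generically would show that $\varrho(ax_1+b)$ is algebraic.

Thus $P\circ\Gamma_{k-1}$ is a non-zero analytic function on each open cube. Its zero set is $\lambda$-null, by Fubini's theorem and induction on $D$, because $\lambda$ is a product of measures without atoms.

**Step 2 – Choice of $M_k$.** Let $\|P\|$ be the $C^1$ norm on a fixed box containing all the graphs. Over non-zero $P$ of degree at most $2^{m_k}$,
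$$
\sup_P\lambda\{|P\circ\Gamma_{k-1}|\le\tau\|P\|\}\longrightarrow0\qquad(\tau\downarrow0).
$$
Indeed, otherwise compactness of the unit sphere would give a limit polynomial that contradicts Step 1. Fix $\tau>0$ for which this supremum is at most $2^{-m_k}/32$. Outside the corresponding set,
$$
|P\circ\Gamma-P\circ\Gamma_{k-1}|\le2\eta_k\|P\|,\qquad|P\circ\Gamma|\ge(\tau-2\eta_k)\|P\|,
$$
whatever the later choices are. Take $M_k$ so large that $2\eta_k\le\delta_k(\tau-2\eta_k)$, and choose $\sigma_k$ by Lemma 6. Then (13) holds, and Lemma 7 gives the lower bound for spline networks.

**Step 3 – The upper bound.** One $\varrho$ neuron recovers $\varphi(x)=y-\varrho(ax_1+b)$. By Lemma 5, a $\{\varrho,\varrho_1,\varrho_2\}$-network of size $\mathcal O(k)$ therefore maps $\Gamma(x)$ to $F_k(x)$.

There is a point near which $\varrho$ is analytic and $\varrho''\ne0$. Second difference quotients at that point show that $\varrho$ emulates $t^2$. It emulates $\varrho_1$ by assumption, and hence also $\varrho_2=\varrho_1^2$. Now (3) and (10) complete the proof. ∎

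## Appendix C. Proof of the Barrier on the Cube

*Proof of Proposition 1.* Choose $k=\mathcal O(n)$ so that $f$ oscillates by at most $C2^{-n}$ on cubes of side $2^{1-k}$. Fix an integer $L\ge\|f\|_\infty$. Clipping $g_n$ to $[-L,L]$ does not increase its error.

**Step 1 – Evaluation on a grid.** Let $z\in2^{-k}\mathbb Z^d\cap[0,1]^d$. Evaluate the neurons of $g_n$ at $z$ in order, storing each value as a fraction with positive denominator. The numerator and denominator are represented by straight-line programs of polynomial length. One $\mathrm{PosSLP}$ query decides each activation, and $\mathcal O(n)$ further queries locate the clipped output to within $2^{-n}$ by bisection.

By hypothesis, a Boolean circuit of polynomial size performs this computation on the bits of $z$. A ReLU network reproduces that circuit on Boolean inputs, using $\varrho_1(a+b-1)$ for conjunction and $1-a$ for negation.

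**Step 2 – Real inputs.** Replacing the thresholds in binary expansion by steep ramps gives a ReLU network of size $\mathcal O(k)$ for bit extraction, as in [2]. It returns the bits of $\lfloor2^kt\rfloor$ for every $t\in[0,2)$ at distance at least $2^{-k}/(4d+2)$ from $2^{-k}\mathbb Z$. Apply it coordinatewise to the points
$$
x+\frac{i\,2^{-k}}{2d+1}(1,\dots,1),\qquad i=0,\dots,2d,
$$
and pass each result to the network of Step 1.

Each coordinate violates the distance condition for at most one $i$. Hence at least $d+1$ of the $2d+1$ outputs are within $\|f-g_n\|_\infty+C2^{-n}$ of $f(x)$. So is their median, which a ReLU network of bounded size computes. This use of medians follows [12]. ∎
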